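# Three Forbidden Minors Decide When the Wasserstein Distance on a Graph Has a Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $1$-Wasserstein distance $\mathcal W_1$ has a closed form on trees. Le et al. (2022) left open whether this extends to other graphs, and introduced Sobolev transport as a substitute. We settle the question for every minor-closed class of graphs, for exact expressions built from linear combinations, maxima, minima and absolute values. There are three obstructions: long theta graphs, subdivided fans and crossed ladders. If a class omits one graph from each family, then for all edge lengths $\mathcal W_1$ has a circuit of polynomial size and depth $O(\log^2 n)$, hence a formula of length $n^{O(\log n)}$. Otherwise the class requires depth $\Omega(\sqrt n/\log n)$ and formulas of length $2^{\Omega(\sqrt n/\log n)}$. The lower bound allows arbitrary real coefficients and extends to ReLU networks. It holds even on graphs where $\mathcal W_1$ has only polynomially many linear pieces along every line.

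## 1 INTRODUCTION

Optimal transport compares probability measures through the geometry of their supports, at the price of solving a linear program (Peyré and Cuturi, 2019). On a few graphs this program can be solved once and for all. On a rooted tree with edge lengths $w_e$,
$$\mathcal W_1(\mu,\nu)=\sum_e w_e\,|\mu(\gamma_e)-\nu(\gamma_e)|,$$
where $\gamma_e$ is the subtree below $e$ (Evans and Matsen, 2012; Le et al., 2019). On a cycle, $\mathcal W_1(\mu,\nu)=\min_j\sum_i w_i|B_i-B_j|$, where the $B_i$ are the cumulative sums of $\mu-\nu$ (Cabrelli and Molter, 1995). Le et al. (2022) raised the question of a closed form on general graphs. They bypassed it by defining a different distance, Sobolev transport.

Both formulas use only linear combinations, maxima and minima. Their coefficients depend on the graph but not on the measures, and their operations are nested only $O(\log n)$ deep. We take these features as the meaning of a closed form, allow polylogarithmic depth, and determine which graphs have one. The boundary is sharp. The $2\times n$ grids have a closed form and the $3\times n$ grids do not. A path with one additional vertex has one, while a path with two additional vertices in general does not.

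**Related Work.** On any graph, $\mathcal W_1$ is the minimum of the tree formula over all spanning trees (Montrucchio and Pistone, 2022; Bigot and Fredes, 2026; Skandalis and Valette, 2026). This expression usually has exponential length. A plain sum of absolute values of linear forms is possible only for tree metrics (Godard, 2010).

Hertrich and Sering (2024) constructed exact ReLU networks of polynomial size for maximum flow and asked about minimum-cost flow. A recent preprint (arXiv:2612.21167) derives polynomial-size $(\max,+,-)$ circuits from efficient optimization over integral polytopes. Size alone therefore does not separate a formula from an algorithm, which is why we study depth.

The polynomial depth lower bounds for exact computation that we know of count linear pieces (Mulmuley, 1999; Telgarsky, 2016; Arora et al., 2018). That method handles one of our three obstructions, which is an undirected relative of the networks of Zadeh (1973) and Disser and Skutella (2019). Counting pieces along a line cannot handle theta graphs (Proposition 5.4). On the structural side, our use of fans and ladders is close in spirit to the description of $K_{2,m}$-minor-free graphs by Ding (2017), but we do not rely on it.

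**Contributions.**

- We construct a closed form for $\mathcal W_1$ on every graph that excludes three explicit minors, for arbitrary edge lengths.
- We show that each of the three minors rules out a closed form. The proof is a depth lower bound that does not need many linear pieces on a line.
- We deduce a dichotomy for all minor-closed classes.

Section 2 fixes the setting and Section 3 states the main results. Section 4 gives the closed form and Section 5 the lower bound. Complete proofs are in the supplementary (Section A).

## 2 PRELIMINARIES

Let $\mathbb G=(V,E)$ be a finite connected simple graph with $n\ge2$ vertices and positive edge lengths $w_e$. For probability measures $\mu,\nu$ on $V$, put $b=\mu-\nu$. A *flow* assigns numbers $x_{uv}=-x_{vu}$ to the edges, and its boundary is $\partial x(u)=\sum_v x_{uv}$. A function $f:V\to\mathbb R$ is *Lipschitz* if $|f(u)-f(v)|\le w_{uv}$ on every edge. An edge is *tight* if equality holds and *slack* otherwise. We have
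$$\mathcal W_1(b)=\min_{\partial x=b}\sum_e w_e|x_e|=\max_{f\text{ Lipschitz}}\langle f,b\rangle .$$
A feasible pair $x,f$ is optimal exactly when $f(u)-f(v)=w_{uv}$ wherever $x_{uv}>0$.

**Definition 2.1 (Circuits and formulas).** A *circuit* starts from the numbers $\mu(v),\nu(v)$ and real constants. Its gates compute $\max(g,h)$, or $cg+c'h$ with real constants $c,c'$. Its *size* is the number of gates, and its *depth* is the largest number of gates on a directed path. A *formula* is a circuit in which each gate is used at most once, and its *length* is its size.

Minima and absolute values cost constant depth. A circuit for $\mathcal W_1$ must be exact for all $\mu,\nu$, but may depend arbitrarily on $\mathbb G$ and $w$.

A *minor* is obtained by deleting vertices, deleting edges and contracting edges.

**Definition 2.2 (The three obstructions).**

- The *theta graph* $\Theta_k$ has two poles joined by $k$ internally disjoint paths, each with $k$ internal vertices.
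- The *subdivided fan* $F_k$ has a path $v_1\cdots v_k$, called the spine, and a hub joined to each $v_j$ by its own path of two edges.
- The *crossed ladder* $Z_k$ has vertices $(j,a)$ with $0\le j\le k$ and $a=\pm1$, and all edges $(j-1,a)(j,a')$.

We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$. A *bond* is a partition $(A,B)$ of the vertices into two nonempty connected sets. A set $S$ is *shattered* if every subset of $S$ equals $A\cap S$ for some bond $(A,B)$.

## 3 CLOSED FORMS FOR THE WASSERSTEIN DISTANCE

**Theorem 3.1 (Closed form).** *For every $k$ there is a constant $c_k$ with the following property. If $\mathbb G$ has none of $\Theta_k,F_k,Z_k$ as a minor, then for all edge lengths $\mathcal W_1$ has a circuit of size at most $n^{c_k}$ and depth at most $c_k\log^2n$.*

**Theorem 3.2 (Lower bound).** *If $\mathbb G$ has one of $\Theta_k,F_k,Z_k$ as a minor, then there are edge lengths for which every circuit for $\mathcal W_1$ has depth at least*
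$$\frac{k+1}{\log_2(2k+4)} .$$
*For the same lengths, every exact ReLU network with $\ell$ hidden layers of width at most $m$ satisfies $(1+m(k+1))^{\ell}\ge2^{k+1}$.*

**Corollary 3.3 (Dichotomy).** *Let $\mathcal C$ be a minor-closed class. The following are equivalent, where (ii)–(v) refer to all connected graphs in $\mathcal C$ and all edge lengths.*

1. *(i) For some $k$, the class contains none of $\Theta_k,F_k,Z_k$.*
2. *(ii) $\mathcal W_1$ has circuits of polynomial size and depth $O(\log^2n)$.*
3. *(iii) $\mathcal W_1$ has formulas of length $n^{O(\log n)}$.*
4. *(iv) $\mathcal W_1$ has formulas of length $2^{o(\sqrt n/\log n)}$.*
5. *(v) $\mathcal W_1$ has circuits of depth $o(\sqrt n/\log n)$.*

**Sketch of Proof.** A closed form can arise in two ways. If all paths are short, an optimal potential takes its values in a short list, and we maximize over that list. If there are few bonds, an optimal flow takes its values in a short list of functions of $b$, and we minimize over that list. We show that a graph without the three minors is a skeleton of the second kind carrying pieces of the first kind.

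On each obstruction, transport performs a binary search whose $j$-th step takes place at mass scale $\varepsilon^j$. A continuous gate cannot use the data at a finer scale to anticipate a decision at a coarser one. This forces the steps to be nearly sequential.

**Remark 3.4 (Examples).** Theorem 3.1 covers outerplanar graphs, wheels, graphs with boundedly many independent cycles, and graphs with no long cycle. The $3\times k$ grid contains $F_k$ as a minor, and $F_k$ is both series-parallel and a tree plus one vertex. These classes need depth $\Omega(n/\log n)$. This is optimal up to the logarithm, because $\mathcal W_1$ is always a maximum of at most $3^{|E|}$ linear forms. On such classes, a closed form requires changing the distance, as Sobolev transport does.

## 4 CONSTRUCTION OF THE CLOSED FORM

In this section $\mathbb G$ excludes $\Theta_k,F_k,Z_k$, and *bounded* means bounded in terms of $k$. A function is *shallow* if it has a circuit of size $n^{O(1)}$ and depth $O(\log^2n)$. Since $\mathcal W_1$ splits over blocks, we assume that $\mathbb G$ is $2$-connected.

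### 4.1 Skeleton and Bundles

Graphs that exclude a fixed planar minor have bounded treewidth (Robertson and Seymour, 1986). As $\Theta_k$ is planar, $\mathbb G$ has treewidth at most some $\omega=\omega(k)$. Equivalently, it has an *elimination tree of width $\omega$*. This is a rooted tree on $V$ such that, writing $C_v$ for $v$ together with its descendants:

- $C_v$ is connected and $|N(C_v)|\le\omega$;
- the sets $C_c$ of the children $c$ of $v$ are the components of $\mathbb G[C_v]-v$.

The set $N(C_v)$ consists of ancestors of $v$. Call $c$ *long* if $\mathbb G[C_c]$ contains a path with $2\omega^2(k+1)^2$ edges, and *short* otherwise.

**Lemma 4.1 (Few long children).** *Every vertex has at most $k\omega^2$ long children.*

We build a tree $\mathcal T$ from the top. The root is a *skeleton vertex*. At a skeleton vertex, group the short children $c$ according to $N(C_c)$. Each group with at least three members becomes one leaf $\kappa$ of $\mathcal T$, called a *bundle*, and $C_\kappa$ is the union of its sets $C_c$. All other children are skeleton vertices. By Lemma 4.1, $\mathcal T$ has bounded degree.

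Let $U$ be the set of skeleton vertices. For a node $\alpha$ of $\mathcal T$, put $X_\alpha=N(C_\alpha)\subset U$. Each node owns a vertex set $O_\alpha$ and a graph $G_\alpha$ on $O_\alpha\cup X_\alpha$:

- For a skeleton vertex $v$, we set $O_v=\{v\}$, and $G_v$ consists of the edges from $v$ to $X_v$.
- For a bundle $\kappa$, we set $O_\kappa=C_\kappa$, and $G_\kappa$ consists of all edges meeting $C_\kappa$.

The sets $O_\alpha$ partition $V$ and the graphs $G_\alpha$ partition $E$. Paths in each $G_\alpha$ have boundedly many edges.

### 4.2 Counting Bonds

The next result is the structural core of the construction.

**Proposition 4.2 (No large shattered set).** *Let $G$ be a connected graph with none of $\Theta_k,F_k,Z_k$ as a minor. Suppose it has an elimination tree of width $\omega$ and maximum degree $\Delta$. Then its shattered sets have size bounded in terms of $k,\omega,\Delta$.*

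A bond *splits* a bundle $\kappa$ if both of its sides meet $X_\kappa$.

**Corollary 4.3 (Few bonds on the skeleton).** *As $(A,B)$ ranges over the bonds of $\mathbb G$, the set $A\cap U$ takes $n^{O(1)}$ values. Each bond splits boundedly many bundles.*

### 4.3 The Formula

The first lemma is standard dynamic programming.

**Lemma 4.4 (Finite optimization).** *Consider $n^{O(1)}$ variables, each with $n^{O(1)}$ possible values, and a sum of $n^{O(1)}$ terms. Suppose that the graph joining variables that share a term has bounded treewidth. Suppose that each assignment to the variables of a term is either forbidden, independently of the input, or makes that term a shallow function. If an allowed global assignment exists, then the maximum and the minimum of the sum over allowed assignments are shallow.*

**Lemma 4.5 (Short paths).** *Let $H$ be a subgraph of some $G_\alpha$, with any positive lengths, and let $I_v\subset\mathbb R$ be closed intervals. Suppose the set of Lipschitz functions on $H$ with $f(v)\in I_v$ for all $v$ is nonempty and compact. Then the maximum of $\langle f,\beta\rangle$ over this set is a shallow function of $\beta$.*

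**Lemma 4.6 (Candidate flows).** *There is a list $\mathcal L$ of $n^{O(1)}$ shallow functions with the following property. For every $b$ there is an optimal flow $x$ such that all the numbers*
$$\xi_\alpha(u)=\sum_{v\in C_\alpha}x_{uv},\qquad \alpha\in\mathcal T,\ u\in X_\alpha,$$
*belong to $\mathcal L(b)=\{g(b):g\in\mathcal L\}$.*

For a vector $\beta$ on $O_\alpha\cup X_\alpha$, define
$$\|\beta\|_\alpha=\max\Big\{\langle f,\beta\rangle:\ f\text{ Lipschitz on }G_\alpha,\ |f|\le\sum_{e\in E}w_e\Big\}.$$
Vectors are extended by zero where needed.

**Proposition 4.7 (Closed-form formula).** *We have*
$$\mathcal W_1(b)=\min_{\xi}\ \sum_{\alpha\in\mathcal T}\Big\|\,b|_{O_\alpha}+\xi_\alpha-\sum_{\alpha'\text{ child of }\alpha}\xi_{\alpha'}\Big\|_\alpha, \tag{4.1}$$
*where each $\xi_\alpha$ ranges over $\mathcal L(b)^{X_\alpha}$. The right-hand side is shallow.*

The tree formula has the same shape. There $X_v$ consists of the parent of $v$, and the only candidate needed is $\xi_v=-b(C_v)$.

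## 5 LOWER BOUNDS

A *word* is a sequence of at most $k$ signs $\pm1$. Fix vertices $s\ne t$ and put $r=\delta_s-\delta_t$. Suppose a zero-sum vector $y_\tau\in\mathbb R^V$ is given for each word $\tau$ of length less than $k$. For a word $\sigma$ of length $j$, define
$$b_\sigma=\sum_{i=1}^{j}\varepsilon^i\big(y_{\sigma_1\cdots\sigma_{i-1}}+\sigma_i r\big).$$
Thus $\sigma_i$ acts at scale $\varepsilon^i$ only through $r$. All its other effects are at finer scales.

**Definition 5.1 (Search certificate).** These data form a *search certificate of order $k$* if, for every word $\sigma$ of length $k$, there are a function $f_\sigma$ and an oriented spanning forest $T_\sigma$ such that:

- (a) $s$ and $t$ lie in different trees of $T_\sigma$;
- (b) $f_\sigma(u)-f_\sigma(v)=w_{uv}$ on each arc $u\to v$ of $T_\sigma$, and all other edges are slack;
- (c) for all small $\varepsilon>0$, the vector $b_\sigma$ is the boundary of a flow that is nonnegative on the arcs of $T_\sigma$ and zero on all other edges.

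**Proposition 5.2 (Searches are sequential).** *A search certificate of order $k$ implies both bounds of Theorem 3.2.*

**Proposition 5.3 (Obstructions carry searches).** *If $\mathbb G$ has one of $\Theta_k,F_k,Z_k$ as a minor, then for suitable lengths it has a search certificate of order $k$.*

The points $b_\sigma$ need not be collinear, and this freedom is essential.

**Proposition 5.4 (Few pieces).** *On $\Theta_k$, with any lengths, $\mathcal W_1$ has $O(k^5)$ linear pieces along every line.*

Counting pieces along a line thus gives only a depth bound of order $\log k$ for $\Theta_k$. Theorem 3.2 gives order $k/\log k$.

## 6 CONCLUSION

Among minor-closed classes, long theta graphs, subdivided fans and crossed ladders are the only obstructions to an exact piecewise linear closed form for $\mathcal W_1$. The constant $c_k$ comes from Ramsey arguments and is large, so the result is a classification rather than a practical solver. It remains open whether the depth in Theorem 3.1 can be reduced to $O(\log n)$, which would give formulas of polynomial length.

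---

# Supplementary Material

Section A contains the proofs. Section B discusses the scope of the results.

## A PROOFS

### A.1 Proofs for Section 3

**For Theorem 3.1.** For a block $H$ of $\mathbb G$, let $b_H$ be obtained from $b$ by moving the mass of each vertex to its nearest vertex of $H$. A flow has boundary $b$ exactly when its restriction to each block $H$ has boundary $b_H$. So $\mathcal W_1(b)$ is the sum of the transport costs of the vectors $b_H$ in their blocks, and each $b_H$ is linear in $b$. A bridge contributes one absolute value. Every other block is covered by Proposition 4.7. ∎

**For Theorem 3.2.** Combine Propositions 5.2 and 5.3. ∎

**For Corollary 3.3.** Theorem 3.1 gives (i)⇒(ii). A circuit of depth $D$ unfolds into a formula of length at most $2^D$, so (ii)⇒(iii)⇒(iv).

For (iv)⇒(v), leave the value $y$ of one subformula free. The output is then $ay+c$ clipped to an interval $[l,u]$. Here $a$ is a constant, while $c,l,u$ depend only on the rest of the formula, and $l$ or $u$ may be absent. The parameters of a composition of two such maps are computed from theirs in constant depth. Parallel tree contraction (Miller and Reif, 1985) therefore turns a formula of length $S$ into a circuit of depth $O(\log S)$.

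If (i) fails, then for every $k\ge2$ the class contains one of $\Theta_k,F_k,Z_k$. Each has between $k$ and $k^2+2$ vertices, so Theorem 3.2 contradicts (v). ∎

### A.2 Proofs for Section 4

**For Lemma 4.1.** We may assume that $v$ has at least two children. Let $c$ be a long child and put $X=N(C_c)$. Since $\mathbb G$ is $2$-connected, $|X|\ge2$, and $\mathbb G[C_c\cup X]$ becomes $2$-connected when $X$ is made a clique.

A $2$-connected graph containing a path with $L$ edges contains a cycle with at least $\sqrt{2L}$ edges (Dirac, 1952). So this graph has a cycle with at least $2\omega(k+1)$ edges. Take two disjoint paths from $X$ to the cycle, and the longer arc between their ends. This gives a path with ends in $X$ and at least $\omega(k+1)$ edges. Cut it at its vertices in $X$. One piece joins two vertices of $X$ and has at least $k$ internal vertices, all in $C_c$.

The two ends lie in $N(C_v)\cup\{v\}$, which contains at most $\omega^2$ pairs. If $k$ long children gave the same pair, we would have a $\Theta_k$ minor. ∎

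**For Proposition 4.2.** Fix $k,\omega,\Delta$ and let $S$ be shattered. The words *many* and *long* refer here to quantities that tend to infinity with $|S|$. We derive a contradiction when $|S|$ is large enough.

We use the following fact twice. In a rooted tree of bounded degree with many marked nodes, there is a downward path from the root whose edges, when removed, leave many components containing a mark. To find it, always descend to the child with the most marks in its subtree. Whenever marks are left behind, their number drops from $N$ to at least $(N-1)$ divided by the degree bound.

*Step 1: a chain of connected layers.* Apply the fact to the elimination tree, with $S$ marked. We get many nested connected sets $C_0\supset\dots\supset C_m\neq\emptyset$ with $|N(C_i)|\le\omega$, such that each $W_i=C_{i-1}\setminus C_i$ meets $S$. For $i<j$, each component of $G[C_i\setminus C_j]$ meets $N(C_j)$, so there are at most $\omega$ components. By the sunflower lemma and Ramsey's theorem, we may pass to a long subsequence in which:

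- $N(C_i)\cap N(C_j)$ is the same set $X$ for all $i<j$;
- $G[C_i\setminus C_j]$ has the same number of components for all $i<j$.

The set $X$ is disjoint from $C_0$. By the first property, $W_i$ has no neighbor in $C_{i+1}$, and
$$N(W_i)\subset W_{i-1}\cup W_{i+1}\cup X\qquad(1<i<m).$$
So for $i<m$, every component of $G[W_i]$ is adjacent to some component of $G[W_{i+1}]$. By the second property it is adjacent to only one, since otherwise $G[W_i\cup W_{i+1}]$ would have fewer components than $G[W_{i+1}]$.

The components of all the $G[W_i]$ therefore form a rooted forest under adjacency. It has at most $\omega$ trees and at most $\omega$ children per node, and many of its nodes meet $S$. Apply the fact to one of these trees. Removing the edges of the resulting path leaves a sequence of subtrees, each of which spans a connected vertex set of $G$. At most $2\omega$ of these sets meet $W_1\cup W_m$. Choose a run of consecutive sets that avoids those and has many members meeting $S$. Then merge consecutive members so that each meets $S$.

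We obtain many disjoint connected *layers* $L_1,L_2,\dots$ with the following properties:

- each $L_i$ contains a vertex $s_i\in S$;
- two layers are adjacent exactly when they are consecutive, and the edges between them are covered by at most $\omega$ vertices;
- $N(L_i)\subset L_{i-1}\cup L_{i+1}\cup X$, except for the first and last layers.

These properties survive merging consecutive layers and passing to an interval of layers. Treat each $a\in X$ in turn. If many layers are adjacent to $a$, merge so that all are. Otherwise pass to a long interval with no neighbor of $a$, and drop $a$ from $X$. We may thus assume that every vertex of $X$ is adjacent to every layer.

A path *crosses* an interval of layers if it lies in their union and joins the first layer to the last. It then meets each of them. Since $S$ is shattered, for any subsequence of the $s_i$ there is a bond $(A,B)$ that *alternates* on it. We will use the following observation, and the same one for $B$.

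> (∗) Suppose an interval contains many of the alternating vertices, and no edge of $G[A]$ joins its layers to $X$. Then a path in $A$ crosses a subinterval containing many of the alternating vertices.

To see this, consider the alternating vertices of the interval that lie in $A$. Start at the median one and walk in $A$ until the layer of the first or the last one is reached.

*Step 2: $X$ is empty.* If $|X|\ge2$, contracting the layers gives a long path and two vertices adjacent to all of it. This graph contains $\Theta_k$.

Suppose $X=\{a\}$. Let a path $Q$ cross an interval in which $k$ layers contain a neighbor of $a$ outside $Q$. Joining each such neighbor to $Q$ inside its layer gives an $F_k$ minor with spine $Q$ and hub $a$. So this never happens.

Take a bond alternating on all the $s_i$, with its sides named so that $a\in A$. By (∗), a path $Q\subset B$ crosses a long interval. By the previous paragraph, all neighbors of $a$ in some long subinterval lie on $Q$. There (∗) applies to $A$ and gives a path $P\subset A$ crossing a long interval. Each layer of that interval contains a neighbor of $a$ outside $P$, a contradiction. Hence $X=\emptyset$.

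*Step 3: windows.* Applying (∗) to both sides of an alternating bond gives a long interval crossed by two disjoint paths. For a subinterval $I$ with at least two layers, let $\rho(I)$ be the largest number of disjoint paths crossing it. Then $2\le\rho(I)\le\omega$, and $\rho$ can only grow when $I$ shrinks. Cut the interval into many long parts, and restart with one part if it has a larger $\rho$. After at most $\omega$ restarts, we have an interval $I$ cut into many long parts $I_1,\dots,I_q$ with $\rho(I_j)=\rho(I)=\rho$ for all $j$.

By Menger's theorem, the layers of $I_j$ contain a set $Y_j$ of $\rho$ vertices that meets every path crossing $I_j$. For even $j<q$, let $K_j$ be the component of $G-(Y_{j-1}\cup Y_{j+1})$ containing the layers of $I_j$. It reaches neither the first layer of $I_{j-1}$ nor the last layer of $I_{j+1}$. The sets $K_j$ are disjoint, because a common vertex of $K_j$ and $K_{j+2}$ would give a path crossing $I_{j+1}$ that avoids $Y_{j+1}$.

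The *window* $H_j$ is the connected graph formed by the edges meeting $K_j$. A *linkage* of $H_j$ is a set of $\rho$ disjoint paths in it from $Y_{j-1}$ to $Y_{j+1}$. Take $\rho$ disjoint paths crossing $I$. Each meets $Y_1,Y_3,\dots$ exactly once and in this order, so they induce a linkage in every window. Any choice of one linkage per window concatenates into $\rho$ disjoint paths.

Suppose $\rho\ge3$. Contract each window onto the paths of its linkage. The result is a connected graph on at least three vertices, so one path is adjacent to two others. The same triple occurs in $k$ pairwise disjoint windows. Use one outer path as the spine, contract the other into the hub, and use the $k$ segments of the middle path as the subdividing vertices. This is an $F_k$ minor. Hence $\rho=2$.

*Step 4: a window that is a plain ladder.* Let $P,Q$ be a linkage of a window. A *detour* is a path from $P$ to $Q$ with at least one internal vertex and no internal vertex on $P\cup Q$. A *rung* is an edge from $P$ to $Q$. A *cross* is a pair of rungs $p_1q_2$ and $p_2q_1$, with $p_1$ strictly before $p_2$ on $P$ and $q_1$ strictly before $q_2$ on $Q$.

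If $2k$ windows have a linkage with a detour, then $k$ of them are disjoint and give an $F_k$ minor. If $k$ windows have a linkage with a cross, contracting the two paths between consecutive crosses gives a $Z_k$ minor. So some window $H=H_j$ has no linkage with a detour or a cross. Fix a linkage $P,Q$ of $H$. As there is no detour, deleting the rungs leaves two components, $H_P\supset P$ and $H_Q\supset Q$.

Let $pq$ be a rung within the layers of $I_j$. The vertex $p$ separates the ends of $P$ in $H_P$. Otherwise a path $P'\subset H_P-p$ would form a linkage with $Q$, and a path from $P'$ to $p$ in $H_P$, followed by $pq$, would be a detour. Likewise $q$ separates the ends of $Q$ in $H_Q$. Since no rung forms a cross with $pq$, the pair $\{p,q\}$ separates $Y_{j-1}$ from $Y_{j+1}$ in $H$.

A layer of $I_j$ that comes before both $p$ and $q$ is joined to $Y_{j-1}$ by an initial segment of $P$ avoiding them. Later layers are similarly joined to $Y_{j+1}$. Therefore:

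> (†) Every path in the layers of $I_j$ that runs from a layer before $p$ and $q$ to a layer after them contains $p$ or $q$.

Each layer of $I_j$ is connected and meets both $P$ and $Q$, so it contains a rung.

*Step 5: the contradiction.* By symmetry, assume that $H_P$ contains many of the vertices $s_i$ of $I_j$. Take a bond $(A,B)$ alternating on these. By (∗), an interval $J\subset I_j$ containing many of them is crossed by a path in $A$ and by a path in $B$. Let $J^\circ$ be $J$ without its end layers. By (†), every rung within $J^\circ$ has one end in $A$ and one in $B$. So a path within $J^\circ$ that lies in one side of the bond uses no rung.

Choose alternating vertices $z_1,z_3\in A$ and $z_2\in B$. Choose also $p_0,\dots,p_3\in P$, each the end of a rung inside a single layer. We can do this so that
$$p_0,\ z_1,\ p_1,\ z_2,\ p_2,\ z_3,\ p_3$$
lie in increasing layers strictly inside $J^\circ$. Since $B$ is connected, a path in $B$ within $J^\circ$ joins $z_2$ to an end layer of $J^\circ$, say the first. This path stays in $H_P$, so by (†) it contains $p_0$ and $p_1$. In the same way, a path in $A$ from $z_1$ to an end layer contains $p_0$ or $p_1$. This contradicts $A\cap B=\emptyset$. If the first path reaches the last layer instead, use $z_3,p_2,p_3$. ∎

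**For Corollary 4.3.** In each bundle, contract three of the sets $C_c$ to single vertices and delete the others. The three new vertices are adjacent to all of $X_\kappa$. The resulting minor $G'$ inherits an elimination tree of width $\omega$ and bounded degree. By Proposition 4.2, its shattered sets have size at most some $d=d(k)$. By the Sauer–Shelah lemma (Sauer, 1972), it has at most $(n+1)^d$ bonds.

Let $(A,B)$ be a bond of $\mathbb G$ with both sides meeting $U$. The other bonds give $A\cap U\in\{\emptyset,U\}$ and split no bundle. Extend $(A\cap U,B\cap U)$ to $G'$ as follows. For an unsplit bundle, put its three vertices on the side of $X_\kappa$. For a split bundle, put one vertex on each side and the third on either side.

Every such choice is a bond of $G'$, because a path through a bundle can be rerouted through a new vertex on its own side. This bounds the number of sets $A\cap U$. It also shows that the third vertices of the split bundles are shattered, so there are at most $d$ of them. ∎

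**For Lemma 4.4.** A graph of bounded treewidth has a rooted binary tree decomposition of bounded width and logarithmic height (Bodlaender, 1989). Assign each term to a bag containing its variables. For each bag and each assignment to it, compute the optimum of the terms in its subtree. This is the sum of its own terms plus, for each child, an optimum over $n^{O(1)}$ compatible assignments. Assignments without an allowed extension are omitted in advance. Each of the $O(\log n)$ levels adds depth $O(\log n)$, and the total size is polynomial. ∎

**For Lemma 4.5.** The maximum is attained at an extreme point $f$. Every component of the tight edges of $f$ contains a vertex $u$ at which $f(u)$ is an endpoint of $I_u$, since otherwise that component could be shifted both ways. Hence $f(v)$ is such an endpoint plus a *signed length* $\sum\pm w_e$ of a path. Paths have boundedly many edges, so there are $n^{O(1)}$ such numbers.

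Apply Lemma 4.4 with variables $f(v)$, ranging over those numbers that lie in $I_v$. Use the terms $f(v)\beta(v)$, and for each edge a zero term that forbids violations of the Lipschitz condition. ∎

**For Lemma 4.6.** *Step 1: a tight spanning tree.* Perturb $w$ to lengths $w'$ so that no cycle has a signed length equal to zero, and nonzero signed lengths of cycles keep their signs. A flow is optimal exactly when no small push around a cycle lowers its cost. The cost rate of such a push is a signed length of the cycle. So every $w'$-optimal flow is $w$-optimal, and we use $w'$ for the rest of the proof.

Let $x$ be an optimal flow. Let $f$ be an optimal potential that is extreme up to additive constants. Its tight edges form a connected spanning graph with no cycle, that is, a spanning tree $T$. The flow $x$ is supported on $T$. Let $e$ be an edge of $T$ and let $D$ be a component of $T-e$. Then $(D,V\setminus D)$ is a bond.

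*Step 2: the mass of $D$ in one bundle.* Fix a bundle $\kappa$ and let $H=G_\kappa-e$. Let $X$ consist of $X_\kappa$, together with the ends of $e$ if $e$ belongs to $G_\kappa$. Every component of the spanning forest $T\cap H$ of $H$ meets $X$. For $p\in\mathbb R^X$, put
$$g_p(b)=\max\Big\{\sum_{v\in C_\kappa}h(v)b(v):\ h\text{ Lipschitz on }H,\ h|_X=p\Big\}.$$
When feasible, this is shallow by Lemma 4.5. The objective differs from $\sum_{uv\in H}x_{uv}(h(u)-h(v))$ by a quantity that depends on $h$ only through $p$. So a feasible $h$ is a maximizer whenever $h-f$ is constant on each component of $T\cap H$.

Consider the affine functions $p(u)-p(v)-\lambda$ on $\mathbb R^X$, where $\lambda$ is a signed length of a $u$–$v$ path in $H$. There are $n^{O(1)}$ of them and $|X|\le\omega+2$, so they have $n^{O(1)}$ sign patterns in $\{-,0,+\}$. For each pattern, fix in advance a representative $p$ and a number $\eta>0$ smaller than all nonzero absolute values of these functions at $p$.

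Let $p$ represent the pattern of $f|_X$. On the component of $T\cap H$ containing $u\in X$, define $h=f+p(u)-f(u)$. This is consistent. Indeed, if $u,v\in X$ share a component, then $f(u)-f(v)$ is a signed length of the tree path between them, so it equals $p(u)-p(v)$.

Now take an edge $yz$ of $H$ joining the components of $u$ and $v$, assumed different. The two numbers $h(y)-h(z)\pm w'_{yz}$ have the form $p(u)-p(v)-\lambda$. So they have the same signs as the corresponding numbers for $f$, for which the edge is slack. Hence the edge is slack for $h$ by more than $\eta$.

The set $D\cap V(H)$ is a union of components of $T\cap H$. Both $h$ and $h+\eta\mathbf 1_D$ are therefore Lipschitz on $H$, and both are maximizers for their own boundary values. Thus
$$b(D\cap C_\kappa)=\frac{g_{p+\eta\mathbf 1_{D\cap X}}(b)-g_p(b)}{\eta}.$$
The function on the right is determined by $\kappa$, $e$, $p$ and $D\cap X$. So it belongs to a fixed list $\mathcal L_0$ of $n^{O(1)}$ shallow functions.

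*Step 3: the mass of $D$ below a node.* Suppose a bundle $\kappa$ is not split by $(D,V\setminus D)$ and $e\notin G_\kappa$. Then every vertex of $C_\kappa$ is joined to $X_\kappa$ in $T-e$, so $C_\kappa$ lies on the same side as $X_\kappa$. By Corollary 4.3, only boundedly many bundles are not of this kind.

Hence $b(D\cap C_\alpha)$ is a linear form determined by $\alpha$, $e$ and $D\cap U$, plus boundedly many members of $\mathcal L_0$. By Corollary 4.3 again, it is given by a member of a fixed list $\mathcal L_1$ of $n^{O(1)}$ shallow functions. Taking $\alpha$ to be the root covers $b(D)$.

*Step 4: the flow into $C_\alpha$.* Let $u\in X_\alpha$. The flow from $u$ into a component $D$ of $T-u$ is $-b(D)$. Let $D_1,\dots,D_q$, with $q<\omega$, be the components that meet $X_\alpha$. Every other component lies inside $C_\alpha$ or is disjoint from it. Let $J$ be the set of $i$ for which the tree edge from $u$ to $D_i$ ends in $C_\alpha$. Then
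$$-\xi_\alpha(u)=\sum_{i\in J}b(D_i)+b(C_\alpha)-\sum_{i=1}^q b(D_i\cap C_\alpha).$$
So we may take $\mathcal L$ to consist of the functions $-b(C_\alpha)$ plus a signed sum of at most $2\omega$ members of $\mathcal L_1$. ∎

**For Proposition 4.7.** Let $\beta_\alpha$ be the argument of $\|\cdot\|_\alpha$ in (4.1). For any $\xi$, these vectors sum to $b$, since $X_\alpha$ is empty at the root. Choose an optimal potential with $|f|\le\sum_ew_e$. Then
$$\mathcal W_1(b)=\sum_\alpha\langle f,\beta_\alpha\rangle\le\sum_\alpha\|\beta_\alpha\|_\alpha .$$

Now take $x$ and $\xi$ from Lemma 4.6. The restriction of $x$ to the edges meeting $C_\alpha$ has boundary $b|_{C_\alpha}+\xi_\alpha$. Subtracting the same identity for the children shows that $\beta_\alpha$ is the boundary of $x$ restricted to $G_\alpha$. Hence $\|\beta_\alpha\|_\alpha\le\sum_{e\in G_\alpha}w_e|x_e|$. Summing over $\alpha$ proves (4.1).

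For the complexity, give each node one variable, ranging over $\mathcal L^{X_\alpha}$. For fixed values, each term is shallow by Lemmas 4.5 and 4.6. Each term involves a node and its children in a tree of bounded degree, so Lemma 4.4 applies. ∎

### A.3 Proofs for Section 5

**For Proposition 5.2.** Let $\nu$ be uniform and put $\mu=\nu+b$. Every gate is then a Lipschitz, piecewise affine function of the zero-sum vector $b$, with finitely many pieces. The output equals $\mathcal W_1(b)$ near $0$.

Put $K=2(\|r\|+\max_\tau\|y_\tau\|)$. For a word $\sigma$ of length $j$, let $B_\sigma$ be the closed ball of radius $K\varepsilon^{j+1}$ around $b_\sigma$. For $\varepsilon\le1/2$, the ball of a word contains the balls of its extensions. Call a function $g$ *flat at $\sigma$* if there is a slope $a$ with
$$g(b+\theta r)=g(b)+a\theta\qquad\text{whenever } b,\ b+\theta r\in B_\sigma .$$
Flatness passes to extensions of $\sigma$ and to linear combinations.

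Consider the differences $g-h$ over all gates $\max(g,h)$. Let $\Lambda$ bound their Lipschitz constants. Let $a_0>0$ be a lower bound for the absolute values of the nonzero slopes of their pieces in direction $r$. Choose $\varepsilon\le 1/2$ so small that $\Lambda K\varepsilon<a_0$, that condition (c) holds, and that the output equals $\mathcal W_1$ on the ball of the empty word.

*The output is flat at no word.* Let $\sigma$ have length $k$, and let $R$ be the vertex set of the tree of $T_\sigma$ containing $s$. By (b) and (c), both $f_\sigma\pm\eta\mathbf 1_R$ are optimal for $b_\sigma$ when $\eta>0$ is small. By (a),
$$\mathcal W_1(b_\sigma+\theta r)\ge\mathcal W_1(b_\sigma)+\theta\langle f_\sigma,r\rangle+\eta|\theta| .$$
So $\mathcal W_1$ is not flat at $\sigma$, nor at any prefix of $\sigma$.

*Claim. If $g$ and $h$ are flat at $\sigma$, then $\max(g,h)$ is flat at all but at most $k+1$ extensions of $\sigma$, counting $\sigma$ itself.*

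Let $\phi=g-h$ have slope $a$ on $B_\sigma$. If $a=0$, the maximum is flat at $\sigma$. Otherwise $|a|\ge a_0$, and the maximum is flat at every extension whose ball contains no zero of $\phi$. Let $\tau$ be an extension of length $j<k$, with children $\tau+$ and $\tau-$. Since $b_{\tau+}-b_{\tau-}=2\varepsilon^{j+1}r$,
$$|\phi(b_{\tau+})-\phi(b_{\tau-})|\ge2a_0\varepsilon^{j+1}>2\Lambda K\varepsilon^{j+2}.$$
So $B_{\tau+}$ and $B_{\tau-}$ cannot both contain a zero. The extensions whose balls contain a zero therefore form a chain, which proves the claim.

*Counting.* Let $M(g)$ be one plus the number of words at which $g$ is not flat. Inputs have $M=1$, and the output has $M=2^{k+1}$. If a prefix-closed set contains $N$ words, then its complement has at most $N+1$ minimal words. Apply this to the words at which $g$ or $h$ is not flat. By the claim, a gate with inputs $g,h$ has
$$M\le(k+2)\big(M(g)+M(h)\big).$$
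A circuit of depth $D$ therefore satisfies $2^{k+1}\le(2k+4)^D$.

For a ReLU network, let $M_i$ be one plus the number of words at which some neuron of the first $i$ layers is not flat. Each neuron is $\max(g,0)$, where $g$ is affine in earlier neurons and inputs. The claim gives $M_i\le M_{i-1}(1+m(k+1))$. Since $M_0=1$ and $M_\ell=2^{k+1}$, the second bound follows. ∎

**For Proposition 5.3.** *Theta graphs and subdivided fans.* We treat both at once, using $s$–$t$ paths $P_1,\dots,P_k$ where $P_j$ has $j+1$ edges. In $\Theta_k$, let $s,t$ be the poles and shorten the $j$-th path by contractions. In $F_k$, let $s=v_1$, let $t$ be the hub, and let $P_j$ follow the spine to $v_j$ and then go to $t$.

Give the $i$-th edge of $P_j$ length $2^{-i}$ for $i<j$, and give its last two edges length $2^{-j}$. In $F_k$ these prescriptions agree on shared edges. Let $z_j$ be the flow along $P_j$, directed from $s$ to $t$, with values
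$$(2\sigma_1,\dots,2\sigma_{j-1},\,1,\,-1).$$
Put $y_{\sigma_1\cdots\sigma_{j-1}}=\partial z_j$. For $\sigma$ of length $k$, the vector $b_\sigma$ is the boundary of
$$x=\sum_{j=1}^k\varepsilon^j\big(z_j+\sigma_j\mathbf 1_{P_j}\big).$$
On the $i$-th edge of $P_j$, with $i<j$, this flow has sign $\sigma_i$. Of the last two edges of $P_j$, one carries flow of sign $\sigma_j$ and the other is idle.

The support of $x$, oriented by $x$, is a forest $T_\sigma$ with two trees, one containing $s$ and one containing $t$. Define $f_\sigma$ by tightness on $T_\sigma$ and by $f_\sigma(s)-f_\sigma(t)=\sum_{i\le k}\sigma_i2^{-i}$. The drop across the idle edge of $P_j$ is $\sum_{i>j}\sigma_i2^{-i}$, which has absolute value less than $2^{-j}$. So that edge is slack, and (a)–(c) hold.

*Crossed ladders.* Put $s=(0,1)$, $t=(0,-1)$ and $\sigma_0=1$. Give the edge $(j-1,a)(j,a')$ the length
$$j+2^{-j}-aa'(j-1)>1 .$$
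For every word $\tau$ of length $j-1$, let $y_\tau=\delta_{(j,-1)}-\delta_{(j,1)}$. The forest $T_\sigma$ consists of the path through the vertices $(j,\sigma_j)$ and the path through the vertices $(j,-\sigma_j)$. From level $j-1$ to level $j$, send $\sum_{i\ge j}\sigma_i\varepsilon^i$ along the first path and its negative along the second. This flow has boundary $b_\sigma$. For small $\varepsilon$ its sign on the first path is $\sigma_j$, and we orient $T_\sigma$ accordingly.

Put $u_j=\sigma_j\sum_{i>j}\sigma_i2^{-i}$ and $f_\sigma(j,a)=a(u_j-j)$. With $\pi=\sigma_{j-1}\sigma_j$, we have $\pi u_{j-1}=2^{-j}+u_j\in(0,1)$. Therefore
$$\sigma_j\big[f_\sigma(j-1,\sigma_{j-1})-f_\sigma(j,\sigma_j)\big]=j+2^{-j}-\pi(j-1),$$
$$\sigma_j\big[f_\sigma(j-1,\sigma_{j-1})-f_\sigma(j,-\sigma_j)\big]=2\pi u_{j-1}-\big(j+2^{-j}+\pi(j-1)\big).$$
The first line says that the forest edge is tight in the direction of the flow. In the second line, the term in parentheses is the length of the edge. It exceeds $1$ while $0<2\pi u_{j-1}<2$, so that edge is slack. The other two edges follow by the symmetry $a\mapsto-a$.

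*Passing from a minor to $\mathbb G$.* Let $H$ be a minor of $\mathbb G$ with a certificate. Since $\mathbb G$ is connected, we may partition $V$ into connected sets indexed by the vertices of $H$, with a chosen edge of $\mathbb G$ for each edge of $H$. Give the chosen edges their lengths in $H$. In each set choose a spanning tree, and give its edges a small length $\delta$. Give all remaining edges a large length. Place $s$, $t$ and the vectors $y_\tau$ on one representative of each set.

Lift $T_\sigma$ by adding all the chosen spanning trees. This is a forest separating $s$ from $t$, and the flow extends uniquely to it. On each added edge the flow is a polynomial in $\varepsilon$, so we can orient the edge to make it nonnegative for all small $\varepsilon$.

Define the new potential by tightness on the lifted forest, agreeing with $f_\sigma$ at one vertex of each tree. It differs from the lift of $f_\sigma$ by at most $n\delta$. There are finitely many $\sigma$. So if $\delta$ is small enough and the remaining edges are long enough, all non-forest edges are slack. ∎

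**For Proposition 5.4.** Let $s,t$ be the poles, normalize $f(t)=0$, and put $z=f(s)$. Let $\theta_{ji}$ be the drop of $f$ along the $i$-th edge of the $j$-th path. Let $B_{ji}$ be the mass of $b$ on the internal vertices before that edge. Then $\mathcal W_1(b)$ is the maximum of
$$z\,b(s)+\sum_{j,i}\theta_{ji}B_{ji}\qquad\text{subject to}\quad|\theta_{ji}|\le w_{ji},\quad\sum_i\theta_{ji}=z .$$
For fixed $z$, each path is optimized greedily in the order of its numbers $B_{ji}$. Along a line, these orders change $O(k^3)$ times in total.

While the orders are fixed, the greedy solution does not depend on $b$. It is piecewise affine in $z$ with $O(k^2)$ breakpoints, endpoints included, and the maximum is attained at one of them. So on each of the $O(k^3)$ intervals, $\mathcal W_1$ is a maximum of $O(k^2)$ linear forms. ∎

## B FURTHER DISCUSSIONS

**About the three families.** None of them can be dropped from Corollary 3.3.

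- The graphs $\Theta_m$ and $F_m$ have no $K_4$ minor, while $Z_3$ has one.
- Every minor of $\Theta_m$ becomes a disjoint union of paths after deleting at most two vertices. A large $F_k$ does not.
- Every minor of $F_m$ becomes a forest of caterpillars after deleting at most one vertex. The graph $\Theta_3$ does not.
- Both $\Theta_5$ and $F_5$ have a $K_{2,5}$ minor, while $Z_m$ has none. Indeed, the two sets contracted to the poles would occupy intervals of levels. If these intervals overlap, each of the other five sets meets one of the two levels bordering the overlap. Otherwise each meets the last level of the earlier interval or the next level. Two levels contain only four vertices.

**About the edge lengths.** The hard instances use lengths with about $k$ binary digits, and some such spread is necessary. On a graph of bounded treewidth with polynomially bounded integer lengths, there is an optimal potential with polynomially bounded integer values. Lemma 4.4 then gives a shallow circuit directly. The dichotomy concerns closed forms that exist for all lengths, as those for trees and cycles do.

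**About the operations.** The lower bound uses the continuity of every gate. Sorting and order statistics are covered, since they have shallow circuits. Discontinuous operations, such as branching on a sign, are outside the model, and we make no claim about the classification when they are allowed.
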